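# How Long Must We Talk Before Combining Our Data? Rounds and Resolution in Private Compatibility Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Two parties hold labeled datasets over a public domain of $m$ points in $\mathbb R^d$. Under pure $\varepsilon$-two-party differential privacy, they must decide whether some classifier fits all of their records or every classifier makes at least $t$ mistakes. For halfspaces, Haghifam, Patel, Blum, Fanti, and Ziani achieve resolution $t=\tilde O(d^3\log m/\varepsilon)$ in $O(d\log m)$ rounds. We show that this near-logarithmic dependence on $m$ cannot be kept with a constant number of rounds, nor extended from one halfspace to two.

For every fixed $r$ and every sufficiently large fixed dimension, the best worst-case resolution of an $r$-round tester for halfspaces is
$$(\log m)^{1+1/(2^r-1)}/\varepsilon,$$
up to a factor of $O(\log\log m)$. For one round we obtain the tight bound $\Theta(d\log^2m/\varepsilon)$. For intersections of two halfspaces, the optimal resolution is $\Theta(d\log^2m/\varepsilon)$ however many rounds are allowed.

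## 1 Introduction

Before two institutions pay for a joint training project, they would like to know whether one model can explain both of their datasets. Haghifam, Patel, Blum, Fanti, and Ziani [HPB+26] formulated this as a testing problem under two-party differential privacy. They found that the cost of having no trusted curator grows slowly with the domain size $m$: roughly $\log\log m$ for thresholds and $\log m$ for halfspaces.

Their halfspace tester runs for $O(d\log m)$ rounds, and it relies on the convexity of the set of consistent classifiers. Their non-interactive alternatives have a resolution that grows polynomially with the dataset size, while their halfspace lower bound does not distinguish one round from many. This leaves open whether the long conversation is needed, and whether convexity is. We show that both matter, and we determine how much.

### 1.1 Problem Formalization

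Fix a public domain $\mathcal X\subset\mathbb R^d$ with $|\mathcal X|=m\ge4$ and a class $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$. Alice and Bob hold $S_A,S_B\in(\mathcal X\times\{\pm1\})^n$. Let $\mathrm{opt}$ be the least number of mistakes made on the pooled records by a member of $\mathcal H$.

**Definition 1.1** (Private tester [HPB+26]). A two-party protocol is an *$\varepsilon$-private tester with resolution $t$* if it meets three requirements.

1. *Privacy.* Each party's view is $\varepsilon$-differentially private (DP) under replacement of one record of the other party.
2. *Soundness.* If $\mathrm{opt}\ge t$, the output is $\mathsf{Far}$ with probability at least $0.9$.
3. *Completeness.* If $\mathrm{opt}=0$, the output is $\mathsf{Match}$ with probability at least $0.9$.

In a *round*, both parties simultaneously send a message of any length. Public and private coins are allowed, and the output is a function of the transcript. Thus the one-round testers are the non-interactive ones. Our algorithms allow arbitrary labels. Our lower bounds hold even when all of Alice's labels are $-1$ and all of Bob's are $+1$.

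> **What is the smallest resolution that an $\varepsilon$-private tester can guarantee in $r$ rounds?**

### 1.2 Our Results

Let $h_w(x)=+1$ if $\langle w,x\rangle\ge0$, and $h_w(x)=-1$ otherwise. We study
$$\mathcal H_{\rm hs}=\{h_w:w\in\mathbb R^d\},\qquad \mathcal H_{\rm 2hs}=\{\min(h_w,h_{w'}):w,w'\in\mathbb R^d\}.$$
Throughout, $\varepsilon\in(0,1]$ and $\alpha_r:=1/(2^r-1)$.

#### 1.2.1 Halfspaces with Few Rounds

**Theorem 1.2** (Informal version of Theorems 3.1, 3.6 and 4.3). *On every domain, $\mathcal H_{\rm hs}$ has an $r$-round $\varepsilon$-private tester with resolution*
$$\mathrm{poly}(d)\,(\log m)^{1+\alpha_r}(\log\log m)^{1-\alpha_r}/\varepsilon .$$
*For $d\gtrsim r$ and large enough $m$ and $n$, some domain forces every $r$-round tester to have*
$$t\gtrsim (d/r)\,(\log m)^{1+\alpha_r}/\varepsilon .$$
*For $r=1$, the worst-case resolution is $\Theta(d\log^2m/\varepsilon)$.*

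This has three consequences.

- **Every round helps.** The exponents of $\log m$ for $r=1,2,3,4,\dots$ are exactly $2,\frac43,\frac87,\frac{16}{15},\dots$. The earlier lower bound was $\Omega(d\log(m/d)/\varepsilon)$, even for $r=1$.
- **No constant number of rounds recovers the guarantee of [HPB+26].** This already fails in dimension $O(r)$.
- **Very few rounds do recover it.** In fixed dimension, their resolution $O(\log m\log\log m/\varepsilon)$ is reached in $\lceil\log\log\log m\rceil+1$ rounds, where their protocol takes up to $\Theta(\log m)$.

#### 1.2.2 Intersections of Two Halfspaces

**Theorem 1.3** (Informal version of Theorems 4.1 and 4.3). *For $d$ above a constant, $m\ge\mathrm{poly}(d)$ and $n\ge m/\varepsilon$, the worst-case resolution for $\mathcal H_{\rm 2hs}$ is $\Theta(d\log^2m/\varepsilon)$. One round achieves it, and no amount of interaction improves it.*

- **The hierarchy gains a top level.** After $\log\log m$ for thresholds and $\log m$ for halfspaces comes $\log^2m$. By Theorem 4.3, no class of bounded VC dimension is harder.
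- **Testing can cost more than learning.** For thresholds, [HPB+26] show that private testing is exponentially easier than private learning. For $\mathcal H_{\rm 2hs}$, a curator running the exponential mechanism on realizable data finds a classifier with $O(d\log m/\varepsilon)$ mistakes. Two parties need a gap larger by a factor of $\log m$ to decide whether a perfect classifier exists.

| Class | Rounds | Upper bound on $\varepsilon t$ | Lower bound on $\varepsilon t$ |
|---|---|---|---|
| Halfspaces | $1$ | $d\log^2m$ | $d\log^2m$ |
| Halfspaces | $r$ | $\mathrm{poly}(d)(\log m)^{1+\alpha_r}(\log\log m)^{1-\alpha_r}$ | $(d/r)(\log m)^{1+\alpha_r}$ |
| Halfspaces [HPB+26] | unlimited | $d^2\log m\,(d+\log\log m)$ | $d\log(m/d)$ |
| Two halfspaces | any number | $d\log^2m$ | $d\log^2m$ |

*Table 1. Bounds up to universal constants. The lower bounds hold for some domains, under the conditions of the formal theorems.*

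For $r\ge2$, a factor of at most $\mathrm{poly}(d)\log\log m$ separates our halfspace bounds. The lower bounds are stated for $n\ge m/\varepsilon$, and their constants are large. Our algorithms are not computationally efficient.

### 1.3 Technical Overview

We take $\varepsilon=1$ and constant dimension here.

#### 1.3.1 Lower Bounds: Pointers That Their Owner Cannot Announce

Consider the points and integer hyperplanes of a grid, each described by about $b$ bits. A party holds many random grid points, each stored a small constant times $b$ times. It sees which hyperplanes pass through its points, but privacy prevents it from naming any of the points. We show that it also cannot convey rare coincidences. For example, suppose that a random hyperplane $v$, which would normally meet about $b$ of the points, is made to meet none. Then the output of every private mechanism is almost unchanged, even to an observer who knows $v$.

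Now give each point a $b'$-bit tag $z$, and read the record as "if the current hyperplane passes through me, then the next hyperplane is $z$." After a quadratic lift, this is a single linear constraint. We plant a pointer by giving the same tag to the roughly $k$ points on $v$. This coincidence has probability about $2^{-kb'}$, and it stays hidden as long as $kb'\lesssim b$. Disobeying the pointer costs about $kb\approx b^2/b'$ mistakes. A chain of $r$ pointers therefore has gap $t$ if
$$b_{\ell+1}\approx b_\ell^2/t,\qquad b_1\approx\log m,\qquad b_{r+1}\approx1. \tag{1}$$
The solution is $t\approx(\log m)^{1+\alpha_r}$. A round-elimination argument shows that each round uncovers at most one pointer.

With two halfspaces, public records can force the classifier to choose one grid hyperplane. The parties must then decide whether some hyperplane avoids all of their points. Neither knows where to look, and interaction does not help.

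#### 1.3.2 Algorithm: Predicting a Long Conversation

We write a cutting-plane protocol as a decision tree of counting queries. If the tree has $2^b$ nodes, then its queries distinguish only $2^{O(b)}$ types of records. In one round, each party publishes a private starting state for an online predictor of its own answers. The state is chosen so that the predictor errs only $O(b^2/t)$ times along any valid path. A path is determined by the places where the predictors err, so only $2^{\tilde O(b^2/t)}$ paths remain possible. This is recurrence (1) again.

### 1.4 Related Work

**Two-party privacy.** The model is from [BNO08, MMP+10], and the testing problem is from [HPB+26]. McGregor et al. [MMP+10] proved lower bounds for inner product by observing that a record remains unpredictable given a private transcript. Lemma 2.1 starts from the same observation. The lower bounds of [HPB+26] go through information complexity, which we do not use. We do borrow their device of repeated public constraints.

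**The value of interaction.** Pointer chasing is the classical source of round hierarchies [NW93]. It was brought to local privacy in [JMNR19, JMR20], and interaction is also needed for locally private learning of linear classifiers [DF20]. In the local model each record is randomized separately, whereas here each party acts as a curator of its whole dataset. For thresholds, [HPB+26] separate one-way from interactive testers.

**Distributed learning.** Non-private realizability testing is studied in [KLMY19, BKMS19]. Our decision tree adapts the elimination procedures of [BKMS19, HPB+26].

**Private query release.** The square-root rate for pure-DP query release [Fit26, Zou26] gives a one-round halfspace tester with resolution $O(\sqrt{nd/\varepsilon}\,\log m)$. The relative-error mechanism of [GGK+25] has polylogarithmic additive error under approximate DP, but also pays $\sqrt n$ under pure DP.

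**Borrowed tools.** Our predictor uses multiplicative updates, as in Winnow [Lit88] and private multiplicative weights [HR10]. Its analysis uses the principle that a predictor whose loss cannot be improved by a simple update is calibrated [BGH+24]. Describing a path by its mistakes is standard in online learning [BPS09]. Integer inner products were used to combine low dimension with pseudorandomness in [HHL20].

## 2 Preliminaries

### 2.1 Notation

We write $\log$ for the base-two logarithm and $\mathrm{TV}$ for total variation distance. Expectations, norms and inner products of functions on a finite set refer to the uniform probability measure. For a mechanism $\mathcal M$ and a distribution $\nu$, the law of the output on an input drawn from $\nu$ is $\mathcal M(\nu)$. We write transcript laws as mass functions; for real-valued messages they should be read as densities. The symbols $c$ and $C$ denote positive universal constants. Standard geometric facts are collected in Appendix A.

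### 2.2 Two Facts About Private Protocols

The transcript includes the public coins.

**Group privacy.** Suppose that a party stores $s$ copies of each of $N$ samples, and that all other records are independent of these samples. Then the transcript of an $\varepsilon$-private protocol is an $s\varepsilon$-DP function of the samples.

**Rectangle property.** The probability of a full or partial transcript is a function of $S_A$ times a function of $S_B$. Suppose that the two datasets are drawn independently. Then, given the transcript so far, the two messages of the next round are independent. The law of each depends only on that transcript and on the distribution of its sender's dataset.

### 2.3 Planted Samples Are Invisible to Private Mechanisms

Both lower bounds use the following lemma. It splits a perturbation of the uniform distribution into a part too small to detect statistically and a part that no private mechanism can track for many indices $v$ at once.

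**Lemma 2.1.** *Let $\Omega$ and $V$ be finite sets, and let $\mu$ be uniform on $\Omega$. For $v\in V$, let $\nu_v$ have density $1+\psi_v$ with respect to $\mu$, where $\psi_v=\phi_v+\xi_v$. Assume:*

1. *$\mathbb E\phi_v=0$, $\|\phi_v\|_2\le\sigma$ and $\|\psi_v\|_1\le\kappa$ for every $v$;*
2. *$\mathbb E_v\langle\xi_v,f\rangle^2\le\lambda^2\|f\|_2^2$ for every $f:\Omega\to\mathbb R$;*
3. *$\Pr_{x\sim\nu_v^j}\big[\prod_{i\le j}(1+\psi_v(x_i))>\Lambda\big]\le\gamma$ for every $v$ and every $0\le j\le N$.*

*Then every $(\ln K)$-DP mechanism $\mathcal M$ on $\Omega^N$ satisfies*
$$\mathbb E_v\,\mathrm{TV}\big(\mathcal M(\nu_v^N),\mathcal M(\mu^N)\big)\le2\sigma\sqrt N+N\lambda\sqrt{K\Lambda}+N\kappa\gamma .$$

*Proof.* For each $v$, fix an event on which $\mathcal M(\nu_v^N)$ exceeds $\mathcal M(\mu^N)$ by their total variation distance. Let $g_v(x)\in[0,1]$ be the probability that $\mathcal M(x)$ lies in this event. For $J\subseteq[N]$, put $W_{v,J}(x)=\prod_{i\in J}(1+\psi_v(x_i))$.

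Let $a_j=\mathbb E[W_{v,J}(x)g_v(x)]$, where $v$ and $x$ are uniform and $J$ is a uniform $j$-subset. We must bound $a_N-a_0$. We have
$$a_{j+1}-a_j=\mathbb E_{v,J,x}\Big[W_{v,J}(x)\,g_v(x)\,\frac1{N-j}\sum_{i\notin J}\psi_v(x_i)\Big].$$
Let $W'=W\cdot\mathbf 1\{W\le\Lambda\}$, and write $W\psi=(W-W')\psi+W'\phi+W'\xi$. Note that $W$ has mean one and depends only on the coordinates in $J$.

The first part contributes at most $\gamma\kappa$.

The second contributes at most $\sigma/\sqrt{N-j}$, since the terms $\phi_v(x_i)$ are independent and centered.

For the third, fix $J$, an index $i\notin J$, and all coordinates except $x_i$. Let $f_o(x_i)=\Pr[\mathcal M(x)=o]$. Privacy gives $f_o\le K\,\mathbb Ef_o$ pointwise. Hence $\|f_o\|_2\le\sqrt K\,\mathbb Ef_o$, and so $\sum_o\|f_o\|_2\le\sqrt K$. By Cauchy–Schwarz and condition 2,
$$\big|\mathbb E_vW'_{v,J}\langle\xi_v,g_v\rangle\big|\le\sum_o\mathbb E_vW'_{v,J}\,|\langle\xi_v,f_o\rangle|\le\lambda\sqrt K\,\big(\mathbb E_v(W'_{v,J})^2\big)^{1/2}.$$
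Average over the fixed coordinates, using Jensen's inequality and $\mathbb E(W')^2\le\Lambda$. The third part contributes at most $\lambda\sqrt{K\Lambda}$.

Summing over $0\le j<N$ proves the lemma. ∎

We apply the lemma to integer hyperplanes. For an integer $q\ge2$, fix a prime $Y=Y(q)\in[32q^2,64q^2]$ and define
$$V_q=[q]^{32},\qquad\Omega_q=V_q\times[Y],\qquad H_v=\{(u,y)\in\Omega_q:y=\langle u,v\rangle\}\quad(v\in V_q).$$
Each $H_v$ has measure $1/Y$. The next lemma is proved in Appendix B.

**Lemma 2.2.** *For all large $q$, there are real functions $\phi^0_v,\xi^0_v$ on $\Omega_q$ with $\mathbf 1_{H_v}=1/Y+\phi^0_v+\xi^0_v$ such that, for all $v$ and $f$,*
$$\mathbb E\phi^0_v=0,\qquad\|1/Y+\phi^0_v\|_2^2\le\frac{q^{-1/9}}Y,\qquad\mathbb E_v\langle\xi^0_v,f\rangle^2\le\frac{q^{-28}}Y\|f\|_2^2 .$$

Given a finite set $Z$ and $z^*\in Z$, define the *pointer distribution* $\nu_{v\to z^*}$ on $\Omega_q\times Z$ as follows. Draw $x\in\Omega_q$ uniformly. If $x\in H_v$, output $(x,z^*)$ and call the sample *active*. Otherwise output $(x,z)$ with $z$ uniform. Also let $\nu_v^{\rm off}$ be uniform on $\Omega_q\setminus H_v$.

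**Lemma 2.3.** *The following hold whenever the integers $q$ and $k$ exceed a universal constant. In each part, $\mathcal M$ is any $(\ln q)$-DP mechanism on $N$ samples, and $\mu$ is uniform on the relevant sample space.*

*(a) If $2^{32}\le|Z|\le(2q)^{1/k}$ and $N=kY$, then for every $z^*\in Z$,*
$$\mathbb E_v\,\mathrm{TV}\big(\mathcal M(\nu_{v\to z^*}^N),\mathcal M(\mu^N)\big)\le e^{-k/4}.$$

*(b) If $N=\lceil24Y\ln q\rceil$, then*
$$\mathbb E_v\,\mathrm{TV}\big(\mathcal M((\nu_v^{\rm off})^N),\mathcal M(\mu^N)\big)\le q^{-1/20}.$$

*Proof.* (a) Here $\psi_v(x,z)=\mathbf 1_{H_v}(x)\chi(z)$, where $\chi=|Z|\mathbf 1_{\{z^*\}}-1$. The function $\chi$ has mean zero, $\|\chi\|_1\le2$ and $\|\chi\|_2^2\le|Z|$. Take $\phi_v=(1/Y+\phi_v^0)\chi$ and $\xi_v=\xi_v^0\chi$. Conditions 1 and 2 of Lemma 2.1 hold with
$$\sigma^2=|Z|q^{-1/9}/Y,\qquad\kappa=2/Y,\qquad\lambda^2=|Z|q^{-28}/Y.$$
For the last value, apply Lemma 2.2 to the function $x\mapsto\mathbb E_z\chi(z)f(x,z)$, whose norm is at most $\|\chi\|_2\|f\|_2$.

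The product in condition 3 equals $|Z|$ raised to the number of active samples. By the Chernoff bound, this number exceeds $2k$ with probability at most $\gamma=e^{-k/3}$. So we may take $\Lambda=4q^2$. Lemma 2.1 gives the bound
$$2\sqrt{k|Z|}\,q^{-1/18}+16k\sqrt{|Z|}\,q^{-11}+2ke^{-k/3}.$$
The assumptions give $q\ge2^{31k}$ and $|Z|\le(2q)^{1/k}$. For large $k$, the first two terms therefore sum to at most $q^{-1/20}\le2^{-k}$, and the total is at most $e^{-k/4}$.

(b) Here $\psi_v=-(\phi_v^0+\xi_v^0)/(1-1/Y)$. We may take $\sigma^2=2q^{-1/9}/Y$, $\lambda^2=2q^{-28}/Y$, $\gamma=0$, and $\Lambda=(1-1/Y)^{-N}\le2q^{24}$. Lemma 2.1 gives $O(q^{-1/18}\sqrt{\ln q})+O(q^{-1/2}\ln q)$, which is at most $q^{-1/20}$ for large $q$. ∎

## 3 Halfspaces with Few Rounds

### 3.1 Lower Bound for Halfspaces

**Theorem 3.1.** *Let $r\ge1$, $d\ge Cr$ and $(\log m)^{\alpha_r}\ge C(r+\log d)$. There is a domain of $m$ points in $\mathbb R^d$ on which, for every $\varepsilon\in(0,1]$ and every $n\ge m/\varepsilon$, each $r$-round $\varepsilon$-private tester for $\mathcal H_{\rm hs}$ has resolution*
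$$t\ge c\,\frac{d\,(\log m)^{1+\alpha_r}}{r\,\varepsilon}.$$

*Proof.* **Step 1: parameters.** Let $G=(\frac1{100}\log m)^{\alpha_r}$, so that $G\ge C(r+\log d)/100$. For $1\le\ell\le r+1$, set
$$b_\ell=G^{2^r-2^{\ell-1}},\qquad q_\ell=\lfloor2^{b_\ell}\rfloor,\qquad V^{(\ell)}=V_{q_\ell}.$$
Thus $b_1=\frac1{100}\log m$ and $q_{r+1}=2$. For $\ell\le r$, set
$$k_\ell=\Big\lfloor\frac{b_\ell}{32b_{\ell+1}}\Big\rfloor=\Big\lfloor\frac{G^{2^{\ell-1}}}{32}\Big\rfloor,\qquad s_\ell=\Big\lfloor\frac{\ln q_\ell}\varepsilon\Big\rfloor .$$
When $C$ is large, we have $s_\ell\ge b_\ell/(2\varepsilon)$ and
$$k_\ell\ge\frac G{64},\qquad|V^{(\ell+1)}|^{k_\ell}\le2q_\ell,\qquad\frac{k_\ell s_\ell}2\ge\frac{G^{2^r}}{256\varepsilon}. \tag{2}$$
Put $T=\lceil G^{2^r}/(256\varepsilon)\rceil$, and note that $G^{2^r}=b_1^{1+\alpha_r}$.

**Step 2: the domain.** Let $X_1,\dots,X_{r+1}$ each be a vector of $32$ variables. Consider the space of polynomials $\sum_\ell g_\ell(X_\ell)$ with $\deg g_\ell\le2$. Its dimension is at most $561(r+1)$, so $\mathbb R^d$ contains $R=\lfloor d/(561(r+1))\rfloor$ copies of it on disjoint sets of coordinates. We call these copies *blocks*.

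In each block, a classifier is a linear functional $w$ on polynomials. Bob *imposes* a polynomial $g$ by holding its coefficient vector with label $+1$. This record is classified correctly iff $w(g)\ge0$. Alice imposes $g$ by holding $-g$ with label $-1$, which is classified correctly iff $w(g)>0$.

Let $M=32q_1^2$ and $\eta=(2M^2)^{-r-1}$. Fix distinct $z_{\sf Match},z_{\sf Far}\in V^{(r+1)}$. Each block uses three kinds of polynomials.

- *Public polynomials.* Alice imposes the constant $1$. Bob imposes $\|X_{r+1}-z_{\sf Far}\|^2-1$, and also
$$M\|X_\ell-z\|^2-\langle u,X_\ell-z\rangle^2\qquad\text{for all }\ell\le r\text{ and }u,z\in V^{(\ell)}.$$
- *Level $0$.* A sample $z\in V^{(1)}$ stands for $\eta-\|X_1-z\|^2$.
- *Level $\ell\in[r]$.* A sample $((u,y),z)\in\Omega_{q_\ell}\times V^{(\ell+1)}$ stands for
$$\eta+M(y-\langle u,X_\ell\rangle)^2-\|X_{\ell+1}-z\|^2 .$$

Alice owns the odd levels and Bob owns the even ones. Each block needs at most $100rq_1^{66}$ points, so all blocks together need at most $dm^{0.66}\le m$. We add unused points to reach exactly $m$.

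**Step 3: the datasets.** Fix $z^*\in\{z_{\sf Match},z_{\sf Far}\}$. Independently in each block, draw uniform *pointers* $v_\ell\in V^{(\ell)}$ for $\ell\le r$, and set $v_{r+1}=z^*$.

Level $0$ has the single sample $v_1$. This sample and every public polynomial are stored $T$ times. Level $\ell\ge1$ has $k_\ell Y(q_\ell)$ independent samples from $\nu_{v_\ell\to v_{\ell+1}}$, each stored $s_\ell$ times.

Since $d\le m^{1/C}$, each party has at most $m/\varepsilon$ records. It pads its dataset to size $n$ with copies of one of its public records.

*If $z^*=z_{\sf Match}$, then $\mathrm{opt}=0$.* In each block, let $w$ be evaluation at $(v_1,\dots,v_{r+1})$. The public polynomials are satisfied, by Cauchy–Schwarz and because $z_{\sf Match}\ne z_{\sf Far}$. The level-$0$ sample and the active samples evaluate to $\eta>0$. Every other sample evaluates to at least $\eta+M-32q_1^2=\eta$.

*If $z^*=z_{\sf Far}$, then $\mathrm{opt}\ge RT$ with probability at least $0.99$.* By the Chernoff bound, every level $\ell\geq 1$ of every block has at least $k_\ell/2$ active samples, except with probability $Rre^{-G/512}\le0.01$. By (2), the active samples of each level then account for at least $T$ records.

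Suppose that $w$ makes fewer than $T$ mistakes in some block. There it satisfies all public polynomials, the level-$0$ sample, and some active sample of each level. In particular $w(1)>0$, so we may rescale to $w(1)=1$. Put $\delta_\ell=w(\|X_\ell-v_\ell\|^2)$. Then $\delta_1\le\eta$. A satisfied active sample $((u,\langle u,v_\ell\rangle),v_{\ell+1})$ and the public polynomial for $(u,v_\ell)$ give
$$\delta_{\ell+1}\le\eta+M\,w\big(\langle u,X_\ell-v_\ell\rangle^2\big)\le\eta+M^2\delta_\ell .$$
Hence $\delta_{r+1}\le(2M^2)^r\eta<1$. This violates the public polynomial $\|X_{r+1}-z_{\sf Far}\|^2-1$, a contradiction.

**Step 4: round elimination.** Call a level *planted* if it is drawn as in Step 3, and *blank* if its samples are instead independent and uniform. For $a,b\in\{-1,\dots,r\}$, let $E(a,b)$ be the experiment in which Alice's levels up to $a$ and Bob's levels up to $b$ are planted, and all other levels are blank.

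Let $\mathbf v$ list the pointers $v_1,\dots,v_r$ of all blocks. Let $\mathcal L^j_{a,b}$ be the joint law, in $E(a,b)$, of $\mathbf v$ and the transcript of the first $j$ rounds. Define
$$e_j=\max\big\{\mathrm{TV}(\mathcal L^j_{a,b},\mathcal L^j_{a',b'}):a,b,a',b'\ge j-1\big\},\qquad\zeta=Rre^{-G/256}.$$
Clearly $e_0=0$. We claim that $e_j\le6e_{j-1}+8\zeta$ for $j\in[r]$.

We first show that, for $a\ge j-1$,
$$\mathrm{TV}(\mathcal L^j_{a,j-2},\mathcal L^j_{j-1,j-2})\le\zeta. \tag{3}$$
The two experiments differ only in Alice's levels $\ell\ge j$. Make these blank one at a time, block by block. For such a level, level $\ell-1$ belongs to Bob and is blank. So $v_\ell$ affects the data only through level $\ell$. Once all other pointers are fixed, the transcript is a $(\ln q_\ell)$-DP mechanism applied to the samples of level $\ell$, and this mechanism does not depend on $v_\ell$. By (2) and Lemma 2.3(a), the change costs at most $e^{-k_\ell/4}\le e^{-G/256}$. There are at most $Rr$ changes, which proves (3).

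Given $\mathbf v$, the two datasets are independent. By the rectangle property, given $\mathbf v$ and the first $j-1$ rounds, the two messages of round $j$ are independent. Their conditional laws $\mathsf A_a$ and $\mathsf B_b$ depend on the experiment only through $a$ and $b$, respectively.

Inequality (3) remains true if we discard Bob's message of round $j$, or both messages of that round. The triangle inequality then shows that $\mathrm{TV}(\mathsf A_a,\mathsf A_{j-1})$ has mean at most $2\zeta$ under $\mathcal L^{j-1}_{j-1,j-2}$. It therefore has mean at most $2\zeta+e_{j-1}$ under $\mathcal L^{j-1}_{j-1,j-1}$. The same argument, with the parties exchanged, applies to $\mathrm{TV}(\mathsf B_b,\mathsf B_{j-1})$. Thus, for $a,b\ge j-1$,
$$\mathrm{TV}(\mathcal L^j_{a,b},\mathcal L^j_{j-1,j-1})\le e_{j-1}+2(2\zeta+e_{j-1}).$$
One more triangle inequality proves the claim. It follows that $e_r\le2\cdot6^r\zeta\le0.01$ when $C$ is large.

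**Step 5: conclusion.** The experiment of Step 3 is $E(r,r)$. In $E(r-1,r-1)$, level $r$ is blank, so the transcript does not depend on $z^*$. Hence, in Step 3, the probabilities of the output $\mathsf{Match}$ for the two values of $z^*$ differ by at most $0.02$. A tester with resolution $t\le RT$ would make one of them at least $0.9$ and the other at most $0.11$. Therefore $t>RT$, which is the stated bound. ∎

**Remark 3.2.** For $r=1$, Bob's dataset in Step 3 is a function of $\mathbf v$, and Step 4 controls Alice's message jointly with $\mathbf v$. So the bound $\Omega(d\log^2m/\varepsilon)$ also holds for one-way testers, in which Bob decides after reading Alice's message.

### 3.2 Algorithm for Halfspaces

#### 3.2.1 Structural Results: A Tree of Counting Queries

Let $\mathcal Z=\mathcal X\times\{\pm1\}$, and let $S(Q)$ be the number of records of $S$ in $Q\subseteq\mathcal Z$. Fix a scale $\tau>0$.

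A *query* consists of a party $P$, a set $Q\subseteq\mathcal Z$, and an interval $[a,a+\omega]\subseteq[0,1]$ of *width* $\omega>0$. The answer $\mathsf{High}$ is *valid* if $S_P(Q)>a\tau$. The answer $\mathsf{Low}$ is *valid* if $S_P(Q)<(a+\omega)\tau$. At least one answer is always valid, and an answer valid for a subinterval is valid for the whole interval.

A *query tree* has a query at each internal node, one child for each answer, and a verdict at each leaf. A path is valid if all its answers are valid. The tree is *correct* on an input if every valid root-to-leaf path ends in the right verdict.

A set $Q$ has *complexity* at most $F$ if membership of $(x,y)$ in $Q$ is determined by $y$ and the signs, in $\{-,0,+\}$, of $F$ linear forms at $x$.

The following is a version of the cutting lemma [Cla87, BKMS19]. We prove it in Appendix C.

**Lemma 3.3.** *There is $\Delta_0=\mathrm{poly}(d)$ with the following property. For every finite nonempty $W\subset\mathbb R^d$, there are a partition of $\mathcal Z$ into at most $2^{\Delta_0}$ cells, and a set $K_\Gamma\subseteq W$ for each cell $\Gamma$, such that:*

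1. *every $w\in K_\Gamma$ misclassifies every element of $\Gamma$;*
2. *each element of $\Gamma$ is misclassified by at most $|K_\Gamma|+|W|/(2d+2)$ members of $W$;*
3. *as $w$ ranges over $W$, the set $\{\Gamma:w\in K_\Gamma\}$ takes at most $2^{\Delta_0}$ values;*
4. *every union of cells has complexity at most $2^{\Delta_0}$.*

**Lemma 3.4.** *There is $\Delta=\mathrm{poly}(d)$ such that every domain has a query tree with at most $m^\Delta$ nodes and depth at most $2^\Delta\log m$, which is correct for $\mathcal H_{\rm hs}$ whenever $\mathrm{opt}=0$ or $\mathrm{opt}\ge\Delta\tau$. All its intervals are $[0,1]$, and all its sets have complexity at most $2^\Delta$.*

*Proof.* Start with a set $W$ of at most $(2m+1)^d$ vectors representing all halfspaces on $\mathcal X$. Let $\kappa=1/(4d+4)$. The tree proceeds in *phases*. If $W$ is empty at the start of a phase, the verdict is $\mathsf{Far}$.

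Otherwise, let $z$ be a centerpoint of $W$, and apply Lemma 3.3 to $W$. Let $\mathcal C$ be the set of cells containing an element that $z$ misclassifies. The vectors misclassifying such an element include a closed halfspace containing $z$, and hence at least $|W|/(d+1)$ members of $W$. By property 2, $|K_\Gamma|\ge2\kappa|W|$ for every $\Gamma\in\mathcal C$.

First for $P=A$ and then for $P=B$, set $\mathcal C'=\mathcal C$ and repeat the following *stage* until $\mathcal C'$ is empty.

- Call $w\in W$ *popular* if $w\in K_\Gamma$ for at least $\kappa|\mathcal C'|$ cells $\Gamma\in\mathcal C'$. Let $Q_w$ be the union of those cells. By averaging, at least $\kappa|W|$ vectors are popular.
- Query $P$ on the distinct sets $Q_w$ of the popular vectors, in a fixed order, stopping at the first $\mathsf{Low}$.
- If $Q_w$ is answered $\mathsf{Low}$, remove its cells from $\mathcal C'$. If all answers are $\mathsf{High}$, remove the popular vectors from $W$ and begin a new phase.

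If both parties exhaust $\mathcal C'$ in the same phase, the verdict is $\mathsf{Match}$.

Each stage shrinks $\mathcal C'$ or $W$ by a factor of $1-\kappa$. So there are $O(d^2\log m)$ phases, with $O(d\Delta_0)$ stages each. By property 3, a stage has at most $2^{\Delta_0}$ queries and at most $2^{\Delta_0}+1$ outcomes. This gives the bounds on size and depth. Property 4 gives the bound on complexity.

Now consider a valid path. If $Q_w$ is answered $\mathsf{High}$, it contains a real record, and $w$ misclassifies that record. So a consistent vector is never removed, and $\mathrm{opt}=0$ leads to $\mathsf{Match}$. Conversely, suppose the path ends in $\mathsf{Match}$. Then the mistakes of the last centerpoint are covered by $O(d\Delta_0)$ queries answered $\mathsf{Low}$. Hence $\mathrm{opt}=O(d\Delta_0\tau)$, which is less than $\Delta\tau$ for a suitable $\Delta$. ∎

#### 3.2.2 A Private Predictor

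Fix one party's dataset $S$, a width $\omega$, and a public partition $\mathcal P$ of $\mathcal Z$. We consider queries of width $\omega$ whose sets are unions of parts. Let $\rho=\omega^2/(128|\mathcal P|)$. A *state* is a vector $p\in[\rho,1]^{\mathcal P}$, and $p(Q)$ is the sum of its entries over the parts in $Q$.

On the query $(Q,[a,a+\omega])$, the state predicts $\mathsf{High}$ if $p(Q)\ge a+\omega/2$, and $\mathsf{Low}$ otherwise. The *narrowed interval* is the bottom quarter of $[a,a+\omega]$ if the prediction is $\mathsf{High}$, and the top quarter if it is $\mathsf{Low}$.

An answer that differs from the prediction is a *surprise*. A surprise is *justified* if the answer is valid for the narrowed interval. After a surprise, the entries of $p$ in $Q$ are multiplied by $e^{\omega/8}$ if the answer is $\mathsf{High}$, and by $e^{-\omega/8}$ if it is $\mathsf{Low}$. They are then clipped to $[\rho,1]$. Without a surprise, the state does not change.

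A *script* is a finite sequence of queries with answers. Running the predictor through a script maps states to states, and this map does not depend on the data.

**Lemma 3.5.** *For every public list of $U\geq 1$ scripts and every $\beta\in(0,1)$, there is an $\varepsilon$-DP mechanism that outputs a state with the following property, with probability at least $1-\beta$. Starting from this state, every listed script whose surprises are all justified has fewer than*
$$\frac{256\,\ln(1/\rho)\,\ln(2U/\beta)}{\omega^2\,\varepsilon\tau}$$
*surprises.*

*Proof.* For $\pi\in\mathcal P$, let $f(\pi)=\min\{1,S(\pi)/\tau\}$. Extend $f$ additively to unions of parts, so that $\min\{1,S(Q)/\tau\}\le f(Q)\le S(Q)/\tau$. Define
$$\Phi(p)=\sum_{\pi\in\mathcal P}\big(f(\pi)\ln p(\pi)-p(\pi)\big)\le0 .$$

*A justified surprise raises $\Phi$ by at least $\omega^2/128$.* Let $\bar a=a+\omega/2$ and $\gamma=\omega/8$. If the answer is $\mathsf{High}$, then $p(Q)<\bar a$ and $f(Q)\ge\bar a+\omega/4$. Before clipping, the gain is
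$$\gamma f(Q)-(e^\gamma-1)p(Q)\ge\gamma\omega/4-\gamma^2=\omega^2/64 .$$
If the answer is $\mathsf{Low}$, then $p(Q)\ge\bar a$ and $f(Q)\le\bar a-\omega/4$. The gain is
$$-\gamma f(Q)+(1-e^{-\gamma})p(Q)\ge\gamma\omega/4-\gamma^2=\omega^2/64 .$$
Clipping down to $1$ does not decrease $\Phi$, because $f(\pi)\le1$. Clipping up to $\rho$ decreases it by at most $\rho|\mathcal P|=\omega^2/128$.

*The mechanism.* A *word* is a finite sequence of listed scripts. Let $p_{\mathbf u}$ be the state obtained by running through the word $\mathbf u$ from the all-$\rho$ state. Put $\theta=\varepsilon\tau/(2\ln(1/\rho))$. Sample a word with probability proportional to
$$(2U)^{-|\mathbf u|}\exp\big(\theta\,\Phi(p_{\mathbf u})\big),$$
and output $p_{\mathbf u}$. The weights sum to at most $2$, so this is well defined.

Replacing a record lowers one value $f(\pi)$ and raises another, each by at most $1/\tau$. So $\Phi$ has sensitivity at most $\ln(1/\rho)/\tau$. The mechanism is therefore an exponential mechanism [MT07] with privacy $\varepsilon$.

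*Accuracy.* Call a word *bad* if appending some listed script raises $\Phi$ by at least $\ln(2U/\beta)/\theta$. Map each bad word to one such extension. This map is injective, and it multiplies the weight by at least $1/\beta$. Hence the bad words have total probability at most $\beta$.

If the sampled word is not bad, then a script with $j$ surprises, all justified, satisfies $j\omega^2/128<\ln(2U/\beta)/\theta$. This is the claimed bound. ∎

#### 3.2.3 Main Algorithm

Let $\mathcal T_1$ be the tree of Lemma 3.4. Put $b_1=\Delta\ln m$ and $L=\ln(1+2^\Delta\log m)$. Let $\Delta_1$ be a sufficiently large polynomial in $d$, and set
$$y=(b_1/L)^{1+\alpha_r},\qquad\tau=9\cdot10^6\,\Delta_1L^2y/\varepsilon .$$

**Algorithm 1.** For $\ell=1,2,\dots$:

1. Partition $\mathcal Z$ by the label and by the signs of all linear forms used in $\mathcal T_\ell$. For each party, list one script per root-to-leaf path, consisting of that party's queries and answers on the path.
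2. Each party sends the state given by Lemma 3.5, with width $4^{1-\ell}$, privacy $2^{-\ell}\varepsilon$, and failure probability $2^{-\ell}/20$.
3. Run the two predictors down every path. This assigns a prediction to every internal node. Replace each interval by its narrowed interval.
4. Let $j_\ell=100^\ell\Delta_1b_\ell^2/(\varepsilon\tau)$. If $j_\ell\le1$, output the verdict at the end of the path without surprises, and stop.
5. Otherwise, cut every path as soon as it has $\lceil j_\ell\rceil$ surprises, giving each new leaf an arbitrary verdict. Call the resulting tree $\mathcal T_{\ell+1}$, and put $b_{\ell+1}=3Lj_\ell$.

**Theorem 3.6.** *For every domain, every $n$ and every $r\ge1$, Algorithm 1 is an $\varepsilon$-private tester for $\mathcal H_{\rm hs}$ that uses at most $r$ rounds. Its resolution is at most*
$$\mathrm{poly}(d)\,\frac{(\log m)^{1+\alpha_r}(\log\log m)^{1-\alpha_r}}{\varepsilon},$$
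*where the polynomial does not depend on $r$.*

*Proof.* Only line 2 reads the data, so privacy follows by composition. With probability at least $0.9$, every call to Lemma 3.5 succeeds. Assume that this happens, and that $\mathrm{opt}=0$ or $\mathrm{opt}\ge\Delta\tau$.

**Correctness.** We show by induction that $\mathcal T_\ell$ is correct and has at most $e^{b_\ell}$ nodes. Lemma 3.4 gives this for $\ell=1$.

By the bound on sign patterns, the partition in line 1 has at most $2(2^{\Delta+1}e^{b_\ell}+1)^d$ parts. Since $b_\ell\ge1$, the bound of Lemma 3.5 is at most $\mathrm{poly}(d)\,32^\ell\ell^2b_\ell^2/(\varepsilon\tau)$ for each party. We choose $\Delta_1$ so that this is at most $j_\ell/2$.

Consider a valid root-to-leaf path of the narrowed tree. All its surprises are justified, so there are fewer than $j_\ell$ of them. The path is also valid in $\mathcal T_\ell$, so its verdict is right.

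If $j_\ell\le1$, such a path exists and has no surprises, so the output is right.

If $j_\ell>1$, line 5 cuts no valid path, because every valid partial path extends to a valid complete one. Hence $\mathcal T_{\ell+1}$ is correct. Each of its nodes is determined by its depth and the positions of at most $\lceil j_\ell\rceil$ surprises. So it has at most $e^{L(\lceil j_\ell\rceil+1)}\le e^{b_{\ell+1}}$ nodes.

**Number of rounds.** The definitions give $j_{\ell+1}=100^{\ell-2}j_\ell^2/y$. Put $x_\ell=100^{\ell-1}j_\ell/y$. Then $x_{\ell+1}=x_\ell^2$ and $x_1\le(b_1/(Ly))^2$. If round $r$ is reached, then
$$j_r\le y\,x_r\le y\Big(\frac{b_1}{Ly}\Big)^{2^r}=1,$$
so the algorithm stops.

**Resolution.** We have $\Delta\tau=\mathrm{poly}(d)\,b_1^{1+\alpha_r}L^{1-\alpha_r}/\varepsilon$. Substituting $b_1\le\mathrm{poly}(d)\log m$ and $L\le\mathrm{poly}(d)\log\log m$ completes the proof. ∎

## 4 Intersections of Two Halfspaces

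### 4.1 Lower Bound for Two Halfspaces

**Theorem 4.1.** *Let $d\ge C$ and $m\ge d^C$. There is a domain of $m$ points in $\mathbb R^d$ on which, for every $\varepsilon\in(0,1]$ and every $n\ge m/\varepsilon$, each $\varepsilon$-private tester for $\mathcal H_{\rm 2hs}$, with any number of rounds, has resolution*
$$t\ge c\,\frac{d\log^2m}\varepsilon .$$

The geometric ingredient is that public records can make two halfspaces select one classifier from any finite list.

**Lemma 4.2.** *Let $M\ge2$ and $\theta_0,\dots,\theta_{M-1}\in\mathbb R^D$. Let $\mathcal G\subset\mathbb R^D$ be finite, with $\langle\theta_i,g\rangle\ne0$ for all $i$ and all $g\in\mathcal G$. Embed $\mathbb R^D$ as the last $D$ coordinates of $\mathbb R^{3+D}$. There is a set of $M^{O(D)}$ labeled points such that the members of $\mathcal H_{\rm 2hs}$ consistent with it induce on $\mathcal G$ exactly the labelings $h_{\theta_0},\dots,h_{\theta_{M-1}}$.*

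*Proof.* Take indices modulo $2M$. Let $a_i\in\mathbb R^2$ be the unit vector at angle $\pi i/M$, and put $w_i=(1,a_i,\theta_{i\bmod M})$. Let $n_j$ be the unit vector at angle $\pi(j+\frac12)/M+\frac\pi2$, and put $s=\sin(\pi/(2M))$. Then $n_{j+M}=-n_j$, and $|\langle n_j,a_i\rangle|\ge s$ for all $i$ and $j$. Moreover, for every $a\in\mathbb R^2$, some $j$ satisfies $|\langle n_j,a\rangle|\le s\|a\|$.

The cone generated by the $w_i$ is defined by $M^{O(D)}$ inequalities $\langle w,x\rangle\ge0$, namely its facets and the equations of its span. Label these vectors $x$ positive. For a small $\eta>0$, label the $2M$ vectors $x_j=((1-\eta)s,-n_j,0)$ negative.

The pair $(w_i,w_{i+M})$ lies in the cone, and one of its two vectors has negative inner product with any given $x_j$. So this pair is consistent. It induces $h_{\theta_{i\bmod M}}$ on $\mathcal G$.

Conversely, let $(w,w')$ be consistent. Both vectors lie in the cone. Since $x_j+x_{j+M}$ is a positive multiple of the first basis vector, no member of the cone is negative on both $x_j$ and $x_{j+M}$. So $w$ is negative on one of them and $w'$ on the other. In particular, both vectors are nonzero.

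After rescaling, write $w=\mathbb Ew_I$ and $w'=\mathbb Ew_{I'}$ for independent random indices $I$ and $I'$. The previous paragraph gives $|\langle n_j,\mathbb Ea_I-\mathbb Ea_{I'}\rangle|>2(1-\eta)s$ for every $j$. Therefore
$$2(1-\eta)<\|\mathbb Ea_I-\mathbb Ea_{I'}\|\le\mathbb E\|a_I-a_{I'}\| .$$
We have $\|a_i-a_{i'}\|\le2\cos(\pi/(2M))$ unless $i'=i+M$. It follows that
$$\Pr[I'\ne I+M]\le\eta':=\frac{\eta}{1-\cos(\pi/(2M))}.$$
By independence, some $i$ has $\Pr[I=i]\ge1-\eta'$, and then $\Pr[I'=i+M]\ge1-2\eta'$. If $\eta$ is small enough, both $w$ and $w'$ therefore have the signs of $\theta_{i\bmod M}$ on the finite set $\mathcal G$. ∎

*Proof of Theorem 4.1.* **Step 1: the domain.** Identify $\mathbb R^{561}$ with the polynomials of degree at most two in a vector $X$ of $32$ variables. For $v\in V_q$, let $\theta_v$ be evaluation at $v$. For $x=(u,y)\in\Omega_q$, let
$$g_x=(y-\langle u,X\rangle)^2-\tfrac12 .$$
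Bob stores a sample $x$ as the record $(g_x,+1)$, and Alice stores it as $(-g_x,-1)$. In both cases, $h_{\theta_v}$ errs exactly when $x\in H_v$.

Apply Lemma 4.2 to the vectors $\theta_v$ and the set $\mathcal G=\{\pm g_x\}$, and call its labeled points *public*. Together with $\mathcal G$, they form a block of at most $q^{c_1}$ points in $\mathbb R^{564}$, for a universal constant $c_1\ge34$.

Take $q=\lfloor m^{1/(2c_1)}\rfloor$, and place $R=\lfloor d/564\rfloor$ blocks on disjoint sets of coordinates. When $C$ is large, $q$ is large and $d\le q^{1/40}$. The blocks use at most $d\sqrt m\le m$ points, and we add unused points to reach $m$.

**Step 2: the datasets.** Let $s=\lfloor(\ln q)/\varepsilon\rfloor$, $T=\lceil s\ln q\rceil$ and $N=\lceil24Y\ln q\rceil$. In each block, Alice holds $T$ copies of each negative public point, and Bob holds $T$ copies of each positive one. Each party also holds $N$ samples per block, stored $s$ times each. This is at most $m/\varepsilon$ records per party, and we pad to size $n$ with public records.

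Independently in each block, draw a uniform $v\in V_q$, and let $\mathbf v$ list these vectors. A party is *blank* if its samples are independent and uniform. It is *planted* if they are drawn independently from $\nu_v^{\rm off}$ in each block.

If both parties are planted, then $\mathrm{opt}=0$ by Lemma 4.2.

If both are blank, the number of samples of a block that lie on a given $H_{v'}$ is binomial with mean $\bar k\ge48\ln q$. By the Chernoff bound, it is at most $\bar k/20$ with probability at most
$$\exp\Big(-\bar k\Big(1-\frac{1+\ln20}{20}\Big)\Big)\le q^{-38}.$$
So, except with probability $Rq^{-6}\le0.01$, each of the $q^{32}$ hyperplanes of each block contains at least $2\ln q$ samples. In every block, a classifier then either violates a public point or, by Lemma 4.2, errs on at least $2s\ln q\geq T$ records. Hence $\mathrm{opt}\ge RT$.

**Step 3: indistinguishability.** Fix $\mathbf v$. Let $P_{00},P_{10},P_{01},P_{11}$ be the laws of the full transcript, where the first index is $1$ if Alice is planted and the second is $1$ if Bob is. The rectangle property gives $P_{11}P_{00}=P_{10}P_{01}$ pointwise; this is the identity behind the cut-and-paste lemma of [BJKS04].

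For $x,x'\ge0$ we have $(1-xx')_+\le(1-x)_++(1-x')_+$. Apply this with $x=P_{10}/P_{00}$ and $x'=P_{01}/P_{00}$, and average under $P_{00}$. We obtain
$$\mathrm{TV}(P_{11},P_{00})\le\mathrm{TV}(P_{10},P_{00})+\mathrm{TV}(P_{01},P_{00}).$$
In each term on the right, only one party's data depend on $\mathbf v$. We may therefore make that party blank one block at a time, using group privacy and Lemma 2.3(b). This gives
$$\mathbb E_{\mathbf v}\,\mathrm{TV}(P_{11},P_{00})\le2Rq^{-1/20}\le0.01 .$$
A tester with resolution $t\le RT$ would output $\mathsf{Match}$ with probability at least $0.9$ under $P_{11}$ and at most $0.11$ under $P_{00}$. So $t>RT=\Omega(d\log^2m/\varepsilon)$. ∎

### 4.2 A One-Round Algorithm for Every Class

**Theorem 4.3.** *Every class $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ has a one-round $\varepsilon$-private tester with any resolution*
$$t\ge\frac{512\,\ln(256m)\,\ln(80|\mathcal H|)}\varepsilon .$$
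*In particular, resolution $O(d\log^2m/\varepsilon)$ is achievable for $\mathcal H_{\rm hs}$, for $\mathcal H_{\rm 2hs}$, and for every class of VC dimension $d$.*

*Proof.* Let $Q_h\subseteq\mathcal Z$ be the set of elements that $h$ misclassifies. Use the $2|\mathcal H|$ scripts consisting of a single query $(Q_h,[0,1])$ with either answer. Each party applies Lemma 3.5 with the partition into singletons, $\tau=t/2$ and $\beta=1/20$. The output is $\mathsf{Match}$ iff, for some $h$, both states predict $\mathsf{Low}$ on $Q_h$.

The bound of Lemma 3.5 is at most $1$. So, with probability at least $0.9$, no script of either party has a justified surprise. On this event, the prediction is $\mathsf{Low}$ whenever $S_P(Q_h)=0$, and it is $\mathsf{High}$ whenever $S_P(Q_h)\ge t/2$. This proves completeness and soundness.

The last claim follows from the Sauer–Shelah lemma, which gives $\ln|\mathcal H|=O(d\log m)$ in all three cases. ∎

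## A Helper Lemmas

We use four standard facts; see [Mat02].

**Sign patterns.** Any $F$ linear forms on $\mathbb R^d$ realize at most $(2F+1)^d$ sign vectors in $\{-,0,+\}^F$.

**Centerpoints.** For every finite nonempty $W\subset\mathbb R^d$, there is $z\in\mathbb R^d$ such that every closed halfspace containing $z$ contains at least $|W|/(d+1)$ points of $W$.

**Carathéodory's theorem for cones.** Every point of a pointed polyhedral cone is a combination, with strictly positive coefficients, of a possibly empty linearly independent set of generators of extreme rays.

**Nets [HW87].** For a set system of VC dimension $D$ on a finite set $W$ and any $\eta\in(0,1/2]$, some subset of $W$ of size $O((D/\eta)\log(D/\eta))$ meets every set of the system that has more than $\eta|W|$ elements.

## B Proof of Lemma 2.2

Write $\mathrm e(x)=\exp(2\pi\mathrm ix/Y)$. Both $y$ and $\langle u,v\rangle$ lie in $[Y]$, so
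$$\mathbf 1_{H_v}(u,y)=\frac1Y\sum_{a\in\mathbb Z_Y}\mathrm e\big(a(y-\langle u,v\rangle)\big). \tag{4}$$

Let $F_a$ be the $q\times q$ matrix with entries $\mathrm e(-aij)/q$ for $i,j\in[q]$. Let $D(x)=\sum_{j=1}^q\mathrm e(xj)$. Bounding the norm of $F_aF_a^*$ by its largest absolute row sum gives
$$\|F_a\|^2\le q^{-2}\sum_{|j|<q}|D(aj)| .$$
For $0<|x|<Y/2$ we have $|D(x)|\le Y/(2|x|)$. So $|D|$ has mean at most $1+\ln Y$ on $\mathbb Z_Y$. Since $Y$ is a prime larger than $q$, the product $aj$ is uniform on $\mathbb Z_Y$ when $a$ is uniform and $0<|j|<q$. Therefore
$$\mathbb E_a\|F_a\|^2\le(3+2\ln Y)/q .$$
Let $\mathfrak M=\{a:\|F_a\|^2>q^{-7/8}\}$. This set contains $0$ and is closed under negation. By Markov's inequality, $|\mathfrak M|\le Yq^{-1/9}$ for large $q$.

The term $a=0$ of (4) equals $1/Y$. Let $\phi_v^0$ be the sum of the terms with $a\in\mathfrak M\setminus\{0\}$, and let $\xi_v^0$ be the sum of those with $a\notin\mathfrak M$. Both are real. Orthogonality in $y$ gives $\mathbb E\phi_v^0=0$ and
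$$\|1/Y+\phi_v^0\|_2^2=|\mathfrak M|/Y^2\le q^{-1/9}/Y .$$

Given $f$, put $f_a(u)=\mathbb E_y\,\mathrm e(ay)f(u,y)$. Parseval's identity gives $\sum_a\|f_a\|_2^2=\|f\|_2^2$. Also,
$$\langle\xi_v^0,f\rangle=\frac1Y\sum_{a\notin\mathfrak M}\big(F_a^{\otimes32}f_a\big)(v).$$
For $a\notin\mathfrak M$ we have $\|F_a^{\otimes32}\|\le q^{-14}$. So the $L^2$ norm of this function of $v$ is at most
$$Y^{-1}q^{-14}\sum_a\|f_a\|_2\le Y^{-1/2}q^{-14}\|f\|_2 .$$
Squaring gives the last claim. ∎

## C Proof of Lemma 3.3

Let $\eta=1/(2d^2(d+1))$. The sets $\{w:\langle w,u\rangle>0>\langle w,u'\rangle\}$, for $u,u'\in\mathbb R^d$, form a system of VC dimension $O(d)$. Take an $\eta$-net for this system in $W$, and add the standard basis vectors. The resulting set $\mathcal N$ has size $\mathrm{poly}(d)$.

The hyperplanes orthogonal to the nonzero members of $\mathcal N$ divide $\mathbb R^d$ into closed pointed cones. Let $\mathcal U$ be the set of unit generators of their extreme rays. Each ray lies on $d-1$ independent hyperplanes, so $|\mathcal U|\le2|\mathcal N|^{d-1}$.

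Every $x\in\mathcal X$ is a strictly positive combination of a linearly independent set $I\subseteq\mathcal U$ that lies in one cone. Assign $x$ to the first such $I$ in a fixed order. A *cell* is a nonempty set consisting of all elements of $\mathcal Z$ with a given $I$ and a given label. There are at most $2(|\mathcal U|+1)^d$ cells.

Whether $x$ is a strictly positive combination of $I$ is decided by the signs of its $d$ coordinates in a basis extending $I$. So $d(|\mathcal U|+1)^d$ linear forms determine all cells. This proves property 4.

Say that $w$ *crosses* $I$ if $\langle w,u\rangle>0>\langle w,u'\rangle$ for some $u,u'\in I$. No member of $\mathcal N$ crosses $I$, since $I$ lies in one cone. By the net property, at most $d^2\eta|W|=|W|/(2d+2)$ members of $W$ cross $I$.

If $w$ does not cross $I$, then $\langle w,x\rangle$ has the same sign for all strictly positive combinations $x$ of $I$. So $w$ misclassifies either all elements of a cell built on $I$ or none of them. Let $K_\Gamma$ consist of the non-crossing members of $W$ that misclassify the cell $\Gamma$. Properties 1 and 2 follow.

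Finally, membership of $w$ in every $K_\Gamma$ is determined by the signs of $\langle w,u\rangle$ for $u\in\mathcal U$. There are at most $(2|\mathcal U|+1)^d=2^{\mathrm{poly}(d)}$ such sign vectors, which proves property 3. ∎
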